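# Dependent Features with Undetectable Hybrids: Sharp Limits of Classifier-Based Value Functions for Shapley Explanations

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-manifold value functions evaluate a model on hybrids, which take some features from the explicand and the rest from a baseline. Joint Baseline Shapley corrects for this with a classifier trained to separate hybrids from data. We ask whether the features must be nearly independent when even the best such classifier is nearly at chance, with baselines drawn from the data. They need not be. We exhibit distributions on $d$ binary features that are almost singular to every product distribution, and on which conditional and interventional Shapley values disagree, although their hybrids are asymptotically indistinguishable from data. We then determine how much dependence can be hidden. If data and hybrids are $\eta$-close in total variation, the largest possible distance from independence is of order $\min\{1,\eta d\}$ for real-valued features, where we find its exact value for every $d$ and $\eta$. For binary features it is of order $\min\{1,\eta\sqrt d\}$, for all $\eta$ down to any inverse polynomial in $d$. The same rates govern the gap between on-manifold and off-manifold value functions. These results are also sharp stability theorems for the fixed points of genetic recombination.

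## 1 Introduction

A Shapley explanation requires a value function, which specifies what the model outputs when only some features are known. On-manifold value functions draw the missing features from their conditional distribution. Off-manifold value functions copy them from a baseline, and so evaluate the model on a *hybrid* of two inputs. The usual objection to the second choice is that dependent features produce unrealistic hybrids. Slack et al. (2020) turned this objection into an attack: train a classifier to recognize hybrids, and let the model behave differently on them.

Yeh et al. (2022) use such a classifier as a defense. Their Joint Baseline Shapley (JBshap) and its random-baseline version (RJBshap) multiply the model by the data density. To estimate that density, they train an out-of-distribution (OOD) classifier on data against hybrids, treat the density of the hybrids as constant, and use the classifier's odds as the weight. Everything the method knows about the data manifold therefore passes through this classifier. If it outputs $1/2$ everywhere, the weight is constant and the off-manifold value function is returned unchanged.

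One would hope that this happens only when no correction is needed. For baselines drawn from the data, the exact form of this hope is a classical theorem: hybrids have the same law as the data if and only if the features are independent (Geiringer, 1944). We study the approximate form. *If no classifier can distinguish hybrids from data with appreciable advantage, must on-manifold and off-manifold value functions nearly agree?*

We show that the answer is no. A hybrid averages the latent factors of its two parents, and the Cauchy distribution is unchanged by averaging. Features that share a Cauchy factor can thus be strongly dependent while their hybrids remain on the manifold.

Our main results show that nothing hides dependence more efficiently on binary features, up to constants, and identify the exact optimum for real-valued features. To certify approximate independence, the best classifier's advantage must be small compared with $d^{-1/2}$ in the first case and $d^{-1}$ in the second. All results concern the Bayes-optimal classifier, so more data or a larger network cannot remove the obstruction.

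## 2 Related Work

The conditional and interventional value functions are discussed by Lundberg and Lee (2017), Sundararajan and Najmi (2020), and Frye et al. (2021). Yeh et al. (2022) estimate their density weight by noise-contrastive estimation (Gutmann and Hyvärinen, 2010). Taufiq et al. (2023) restrict interventions to an estimated manifold, and point out that JBshap explains the product of the model and the density. We are not aware of earlier work on how much dependence can remain when hybrids are undetectable.

The closest mathematical work concerns *nonlinear recombination*, which iterates the map $Q$ sending a distribution to the law of its hybrids. For uniformly random coalitions, Rabani et al. (1998) show that $Q^kp$ is within $d^22^{-k}$ of the product of the marginals of $p$. Caputo, Labbé and Lacoin (2024) improve this to the optimal $d2^{-k}$ for unbiased bits, and Kim and Seo (2025) extend the resulting cutoff to other finite product spaces.

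Since $Q$ is 2-Lipschitz in total variation, these mixing bounds imply stability bounds. If $p$ is $\eta$-close to $Qp$, its distance from independence is $O(d\sqrt\eta)$ in general and $O(\sqrt{d\eta})$ for unbiased bits. These require $\eta\ll d^{-2}$ and $\eta\ll d^{-1}$. We improve the requirements to $\eta\ll d^{-1}$ and $\eta\ll d^{-1/2}$, allow arbitrary marginals in the binary case, and show that both are optimal. Caputo and Sinclair (2018) prove a sharp entropy production bound with constant of order $1/d$. Their functional compares $p$ with each coalition's hybrid law separately, whereas our classifier sees only the mixture. Harrow and Montanaro (2013) analyze a dimension-free product test, to which we return in Sec. 5.3.

We borrow three ideas. Recursive splitting of the features underlies the analysis of Rabani et al. (1998). Cancelling the first-order term of a product density, as in our Lemma 2, is used by Caputo, Labbé and Lacoin (2024). The invariance of the Cauchy law under averaging is classical, and it appears in other fixed-point problems, such as that of Quicksort (Fill and Janson, 2000).

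## 3 Value Functions and Their Hybrids

### 3.1 Problem Definition

Let $p$ be a distribution on $\Omega=A_1\times\dots\times A_d$, where $d\ge2$ and each $A_i$ is $\mathbb R$ or a finite set. We write $p_S$ for its marginal on $S\subseteq[d]$, and $\pi=\bigotimes_ip_i$ for the product of its marginals.

To draw a coalition $S$, first draw $t\in[0,1]$, then include each feature independently with probability $t$. We consider two choices.

- **Uniform masks:** $t=1/2$. This is the mask distribution used to train the OOD classifier of Yeh et al.
- **Shapley masks:** $t$ is uniform on $[0,1]$. Then $S$ is a prefix of uniformly random length in a random ordering of the features.

All results hold for both choices unless stated otherwise.

Let $X,X'\sim p$ be independent of each other and of $(t,S)$. The **hybrid** is $Y=(X_S;X'_{\bar S})$, and its law is
$$Qp=\mathbb E\,[p_S\otimes p_{\bar S}].$$

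**Definition 1.** The *detectability* and the *dependence* of $p$ are
$$\delta(p)=\mathrm{TV}(p,Qp),\qquad D(p)=\inf_{\nu\text{ product}}\mathrm{TV}(p,\nu).$$

The best classifier between data and hybrids has balanced accuracy $(1+\delta(p))/2$.

### 3.2 Notation for Value Functions

For a model $f$, the conditional (CES) and random-baseline (RBshap) value functions are
$$v^C_{x,f}(S)=\mathbb E[f(X)\mid X_S=x_S],\qquad v^{RB}_{x,f}(S)=\mathbb E\,f(x_S;X'_{\bar S}).$$
We measure their disagreement by the **gap**
$$G(p)=\sup_{|f|\le1}\mathbb E\,\big|v^C_{X,f}(S)-v^{RB}_{X,f}(S)\big|.$$

The odds of the Bayes-optimal OOD classifier are $r=dp/dQp$, which exists because $S=[d]$ has positive probability. Using these odds as the density weight in RJBshap gives
$$v^{O}_{x,f}(S)=\mathbb E\,\big[f(x_S;X'_{\bar S})\,r(x_S;X'_{\bar S})\big].$$

Here the baseline prior is the data distribution, as in Taufiq et al. (2023), and the classifier is trained on the hybrids that the value function queries. Yeh et al. describe their estimator for a fixed baseline. We do not treat that case, in which a masked continuous feature can be recognized from its value alone.

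**Proposition 1.** *We have $2\delta(p)\le G(p)\le6D(p)$. For every model with $|f|\le1$,*
$$\mathbb E\,\big|v^O_{X,f}(S)-v^{RB}_{X,f}(S)\big|\le2\delta(p).$$

Thus $\delta$ bounds the correction that the classifier supplies, while $G$ is the distance between the two value functions it is meant to reconcile. All proofs are in the Appendix. The letters $c,C$ denote positive absolute constants.

## 4 Issues of the OOD Classifier

### 4.1 Binary Features: Dependence That Survives Hybridization

**Definition 2.** For $0<\gamma\le1$, let $\theta$ be a centered Cauchy variable of scale $\gamma$, conditioned on $[-1,1]$. Given $\theta$, let $X_1,\dots,X_d\in\{-1,1\}$ be independent with mean $\theta$. We denote the law of $X$ by $p_\gamma$.

**Theorem 1.** *Let $\kappa=\frac2\pi\arctan\gamma$.*

1. *Pointwise, $Qp_\gamma\le p_\gamma/(1-\kappa)$. Hence $\delta(p_\gamma)\le\kappa\le\gamma$, and for all models $f_1,f_2$,*
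$$\mathbb E\,\big|v^{RB}_{X,f_1}(S)-v^{RB}_{X,f_2}(S)\big|\le\frac{\mathbb E\,|f_1(X)-f_2(X)|}{1-\kappa}.$$
2. *$D(p_\gamma)\ge1-6(\gamma\sqrt d)^{-2/3}$.*
3. *If $d\ge C$ and $\gamma\le d^{-1/2}$, then $G(p_\gamma)\ge c\gamma\sqrt d$.*
4. *Let $d\to\infty$ through even integers with $\gamma\sqrt d\to\infty$, and let $f(x)=\operatorname{sign}\sum_{i\le d/2}x_i$. The CES Shapley values $\phi^C_i$ of $f$ satisfy*
$$\mathbb E\Big[f(X)\sum_{i>d/2}\phi_i^C(X)\Big]\to\frac12 .$$
*The RBshap Shapley values of these features are zero.*

Take $\gamma=d^{-1/4}$. The data are then asymptotically singular to every product distribution, and CES gives half of the credit to features that the model ignores. Yet the best OOD classifier has accuracy tending to $1/2$, so by Proposition 1 the weighted value function $v^O$ collapses to RBshap.

Part 1 also has a positive reading. On these data, a change to the model moves the RBshap value function, on average, by essentially no more than it moves the predictions on real inputs. Strong dependence therefore does not by itself enable off-manifold manipulation. This is an average-case guarantee, distinct from the strong $T$-robustness of Yeh et al.

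### 4.2 Larger Alphabets: Hiding Becomes Easier

A multivariate version of the construction exploits additional feature values.

**Proposition 2.** *Suppose every feature has $q$ values, where $q\to\infty$ and $q\ln q\le d$. If $\eta\sqrt{qd/\ln q}\to\infty$, there are distributions with $\delta(p)\le\eta$ and $D(p)\to1$.*

## 5 What an Undetectable Hybrid Certifies

We now bound the dependence that is compatible with a given detectability.

### 5.1 Real-Valued Features: An Exact Answer

Let $w_{n,k}$ be the probability that $S$ contains exactly $k$ of $n$ given features. It equals $\binom nk2^{-n}$ for uniform masks and $1/(n+1)$ for Shapley masks. For $0\le\eta\le1$, put $u_0=u_1=1$ and
$$u_n=\Big(\sum_{k=0}^nw_{n,k}\,u_ku_{n-k}-\eta\Big)_+\qquad(n\ge2).\tag{1}$$
The coefficient of $u_n$ on the right is $2w_{n,0}<1$, so (1) determines a unique $u_n\in[0,1]$.

**Theorem 2.** *Consider distributions on $\mathbb R^d$.*

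1. *For every $d$ and $\eta$,*
$$\max\{D(p):\delta(p)\le\eta\}=1-u_d.$$
*The upper bound holds with $\mathrm{TV}(p,\pi)$ in place of $D(p)$.*
2. *We have $1-u_d\le(2d-1)\eta$. For Shapley masks,*
$$1-u_d=1-e^{-(2d-1)\eta}+O(\eta^2d\ln d),$$
*so the constant $2d-1$ is optimal for every $d$.*
3. *If $d\ge3$ and $\eta\le1/(4d)$, some $p$ has $\delta(p)\le\eta$ and $G(p)\ge\eta d/36$.*

For Shapley masks and $\eta=s/d$, the largest hidden dependence thus converges to $1-e^{-2s}$.

The extremal distribution ties features together in groups. Hybridization breaks large groups into smaller ones, and a rare event in which all features are tied replenishes them. The classifier can detect only that rare event. Exact ties are inessential, since the supremum in part 1 is the same over distributions with bounded densities (Appendix A.4).

### 5.2 Discrete Features: The Cauchy Construction Is Optimal

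**Theorem 3.** *Suppose all features are finite-valued, and let $m=\sum_i|A_i|$. For each integer $j\ge1$ there is a constant $C_j$, depending only on $j$, such that every $p$ satisfies*
$$D(p)\le C_j\sqrt m\,\big(\delta(p)+m^{-j}\big).$$
*If $p_i(a)\ge\alpha$ for all $i$ and all $a\in A_i$, then also*
$$\mathrm{TV}(p,\pi)\le C\sqrt{d/\alpha}\;\delta(p).$$

The first bound makes no assumption on the marginals, and for this reason it cannot use $\pi$ as the reference. For example, let $d$ bits be all equal to one with probability $1/d$ and all equal to zero otherwise. This distribution has $\delta=O(1/d)$ and is close to a point mass, but it is at constant distance from $\pi$. The proof removes a small set of atypical points before taking marginals.

Combining the preceding results gives the answer to our question.

**Corollary 1.** *For $d\ge C$, the suprema of both $D(p)$ and $G(p)$ over distributions with $\delta(p)\le\eta$ have the following orders.*

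| Features | Order | Range |
|---|---|---|
| real-valued | $\min\{1,\eta d\}$ | all $\eta$ |
| binary | $\min\{1,\eta\sqrt d\}$ | $\eta\ge d^{-j}$, with constants depending on $j$ |

For $q$-valued features with $q\ln q\le d$, Theorem 3 certifies near-independence when $\eta\ll(qd)^{-1/2}$. Proposition 2 shows that this threshold is optimal up to a factor $\sqrt{\ln q}$.

### 5.3 Revealing the Mask

The loss with dimension comes from withholding $S$ from the classifier. Suppose the features are finite-valued and the classifier also receives $S$, with real inputs paired with an independent mask. Its optimal odds become $p/(p_S\otimes p_{\bar S})$, and weighting by them gives exactly CES. Its detectability is
$$\delta_{\rm mask}=\mathbb E\,\mathrm{TV}(p,p_S\otimes p_{\bar S}).$$

For uniform masks, the product test of Harrow and Montanaro (2013) implies $D(p)\le14\sqrt{\delta_{\rm mask}}$ in every dimension. Appendix A.6 records this deduction, which we do not claim as new. In particular, the dependence in Theorem 1 becomes visible once the mask is supplied.

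## 6 Conclusion

A classifier trained on data against hybrids can be nearly at chance while the features are strongly dependent and the two standard value functions disagree. The detectability below which this becomes impossible is of order $1/d$ for real-valued features and $1/\sqrt d$ for binary features. A classifier intended to capture dependence should therefore be given the coalition as an input. We leave open the factor $\sqrt{\ln q}$ for intermediate alphabets, and the behavior at superpolynomially small detectability when some feature values are rare.

## Appendix A: Proofs

We write $\|\cdot\|$ for the total mass norm of a signed or complex measure, so that $\mathrm{TV}(p,p')=\frac12\|p-p'\|$. The point mass at $x$ is $e_x$. For both mask distributions,
$$t\overset d=1-t,\qquad \mathbb Et^2\le\tfrac13,\qquad \mathbb P\big(\tfrac14\le t\le\tfrac34\big)\ge\tfrac12 .$$

### A.1 Proof of Proposition 1

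For any function $\chi=\chi(S,X_S)$ with $|\chi|\le1$, conditioning on $(S,X_S)$ gives
$$\mathbb E\big[\chi\,(v^C_{X,f}(S)-v^{RB}_{X,f}(S))\big]=\mathbb E\big[\chi\,(f(X)-f(Y))\big].\tag{2}$$
Taking $\chi=1$ and optimizing over $f$ gives $G\ge2\delta$.

Now take $\chi$ to be the sign of the difference of the value functions. Since $Y_S=X_S$, this gives $G\le2\,\mathbb E\,\mathrm{TV}(p,p_S\otimes p_{\bar S})$. For every product $\nu$,
$$\mathrm{TV}(p,p_S\otimes p_{\bar S})\le \mathrm{TV}(p,\nu)+\mathrm{TV}(\nu_S,p_S)+\mathrm{TV}(\nu_{\bar S},p_{\bar S})\le3\,\mathrm{TV}(p,\nu).$$
Hence $G\le6D$. Finally, $\mathbb E|v^O-v^{RB}|\le\mathbb E|r(Y)-1|=2\delta$. ∎

### A.2 Proof of Theorem 1

We first isolate the mechanism. Let $\Sigma$ be the simplex of distributions on a finite alphabet.

**Lemma 1.** *Let $\Theta$ be a random point in the affine hull of $\Sigma$. Suppose that $t\Theta+(1-t)\Theta'\overset d=\Theta$ for each fixed $t\in[0,1]$, where $\Theta'$ is an independent copy, and that $\mathbb P(\Theta\notin\Sigma)=\kappa<1$. Let $\theta,\theta'$ be independent copies of $\Theta$ conditioned on $\Sigma$, and let $p$ be the law of $d$ conditionally independent draws from $\theta$. Then*
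$$\mathrm{Law}(t\theta+(1-t)\theta')\le\frac{\mathrm{Law}(\theta)}{1-\kappa},\qquad Qp\le\frac p{1-\kappa},\qquad\delta(p)\le\kappa.$$

*Proof.* The law of $(\theta,\theta')$ is at most $(1-\kappa)^{-2}$ times that of $(\Theta,\Theta')$. So the law of $t\theta+(1-t)\theta'$ is at most $(1-\kappa)^{-2}\mathrm{Law}(\Theta)$. It is supported on the convex set $\Sigma$, where $\mathrm{Law}(\Theta)=(1-\kappa)\mathrm{Law}(\theta)$. This proves the first claim.

Given $(\theta,\theta',t)$, the coordinates of $Y$ are independent draws from $t\theta+(1-t)\theta'$, which proves the second. The third follows from $p\ge(1-\kappa)Qp$. ∎

**Part 1.** A Cauchy variable of scale $\gamma$ has characteristic function $e^{-\gamma|u|}$, so it is invariant under convex combinations of independent copies. It leaves $[-1,1]$ with probability $\kappa\le\min\{\gamma,1/2\}$. Apply Lemma 1, identifying a distribution on $\{-1,1\}$ with its mean. For the last claim, use
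$$\mathbb E|v^{RB}_{X,f_1}(S)-v^{RB}_{X,f_2}(S)|\le\mathbb E|f_1(Y)-f_2(Y)|.$$

**Part 2.** Let $\bar x=d^{-1}\sum_ix_i$ and $\lambda>0$. By Chebyshev's inequality, a product distribution places $\bar x$ in a fixed interval $I$ of length $2\lambda/\sqrt d$ with probability at least $1-\lambda^{-2}$.

Under $p_\gamma$, we have $|\bar X-\theta|\le\lambda/\sqrt d$ with probability at least $1-\lambda^{-2}$, and the density of $\theta$ is at most $1/\gamma$. Therefore
$$p_\gamma(\bar x\in I)\le\lambda^{-2}+\frac{4\lambda}{\gamma\sqrt d}.$$
Choose $\lambda=(\gamma\sqrt d)^{1/3}$.

**Part 3.** Let $\omega=d^{-1/2}$, and set
$$F(x)=\exp\Big(\mathrm i\omega\sum_jx_j\Big),\qquad\chi=\exp\Big(-2\mathrm i\omega\sum_{j\in S}X_j\Big),\qquad\Phi(\mu)=(\cos\omega+\mathrm i\mu\sin\omega)^d.$$
Multiplying by $\chi$ reverses the signs of the coordinates in $S$. Conditioning on $(\theta,\theta',t)$ thus gives
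$$\mathbb E[\chi F(X)]=\mathbb E\,\Phi((1-2t)\theta),\qquad\mathbb E[\chi F(Y)]=\mathbb E\,\Phi(-t\theta+(1-t)\theta').$$
By the symmetry of $\theta$ and Lemma 1, the second expectation is $\mathbb E\Phi(\theta)+O(\gamma)$.

The inequality $|1+\mathrm iz-e^{\mathrm iz}|\le z^2/2$, applied with $z=\mu\tan\omega$, yields
$$\Phi(\mu)=\cos^d\!\omega\;e^{\mathrm i\mu d\tan\omega}+O(\mu^2)\qquad(|\mu|\le1).$$
We have $\mathbb E\theta^2=O(\gamma)$, and conditioning changes the Cauchy characteristic function by $O(\gamma)$. With $s=\gamma d\tan\omega$, it follows that
$$\mathbb E[\chi(F(X)-F(Y))]=\cos^d\!\omega\,\big(\mathbb Ee^{-|1-2t|s}-e^{-s}\big)+O(\gamma).$$

Here $\cos^d\omega\ge1/2$, $\gamma\sqrt d\le s\le2$, and $\mathbb E|1-2t|\le1/2$. The main term is therefore at least $\gamma\sqrt d/(4e^2)$, which dominates the error for large $d$. Applying (2) to the real and imaginary parts of $F$ bounds the modulus of the left side by $2G$.

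**Part 4.** For models $f,g$, define the bilinear form
$$B(f,g)=\mathbb E\Big[g(X)\sum_{i>d/2}\phi^C_i(f)(X)\Big].$$
For a fixed ordering of the features, the marginal contributions of CES are orthogonal martingale differences. Any subsum has $L^2(p_\gamma)$ norm at most $\|f\|_2$. Averaging over orderings gives $|B(f,g)|\le\|f\|_2\|g\|_2$.

Let $f^*=\operatorname{sign}\sum_{i\le d}x_i$. Exchangeability and efficiency give $B(f^*,f^*)=\frac12\operatorname{Var}f^*$. Since $|\theta|\sqrt d\to\infty$ in probability, both $f(X)$ and $f^*(X)$ equal $\operatorname{sign}\theta$ with probability tending to one. Thus $\|f-f^*\|_2\to0$, $\operatorname{Var}f^*\to1$, and $B(f,f)\to1/2$.

Each $i>d/2$ is a dummy player of the RBshap game, so it receives zero. ∎

### A.3 Proof of Proposition 2

Since $\ln q\cdot\sqrt{\ln q/(qd)}\to0$, we may decrease $\eta$ and assume that $\eta\ln q\to0$. It suffices to achieve $\delta=O(\eta)$.

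Let $L$ be the totally skewed 1-stable variable with $\mathbb Ee^{-\lambda L}=e^{\lambda\ln\lambda}$ for $\lambda>0$. Its upper tail satisfies $\mathbb P(L>x)\sim1/x$ (Samorodnitsky and Taqqu, 1994, Sec. 1.2). Markov's inequality gives $\mathbb P(L<-x)\le e^{-x}$. Take independent copies $L_1,\dots,L_q$ with average $\bar L$, and put
$$\Theta_a=\frac{1+\eta(L_a-\bar L)}q .$$

The Laplace transform shows that $tL+(1-t)L'$ has the law of $L$ plus a constant depending only on $t$. This constant cancels in $L_a-\bar L$, so $\Theta$ has the invariance required in Lemma 1. Similarly, $\bar L\overset d=L+\ln q$. Hence
$$\mathbb P(\Theta\notin\Sigma)\le qe^{-1/(2\eta)}+\mathbb P\Big(L>\frac1{2\eta}-\ln q\Big)=O(\eta),$$
and the distribution $p$ of Lemma 1 has $\delta(p)=O(\eta)$.

By the tail asymptotics, the two largest values of $L_a/q$ converge jointly to the two largest points of a Poisson process with intensity $s^{-2}ds$. So the difference between the two largest $\theta_a$, divided by $\eta$, converges in law to a strictly positive variable. Also $\max_a\theta_a\le1/q+O_P(\eta)$.

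Split the features into two halves. Bernstein's inequality and a union bound show that, in each half, all empirical symbol frequencies differ from $\theta$ by
$$O_P\bigg(\sqrt{\frac{(1/q+\eta)\ln q}d}+\frac{\ln q}d\bigg)=o_P(\eta).$$
The last equality uses $\ln q/d\le\sqrt{\ln q/(qd)}=o(\eta)$.

Consequently, the most frequent symbols in the two halves both equal $\arg\max_a\theta_a$ with probability tending to one, and this symbol is uniformly distributed. Under a product distribution, the two most frequent symbols are independent, with some laws $\mu,\mu'$. The overlap of $\mu\otimes\mu'$ with the uniform law on the diagonal is
$$\sum_a\min\{1/q,\ \mu(a)\mu'(a)\}\le q^{-1/2}\sum_a\sqrt{\mu(a)\mu'(a)}\le q^{-1/2}.$$
Thus $D(p)\ge1-q^{-1/2}-o(1)$. ∎

### A.4 Proof of Theorem 2

In recursions indexed by $n$, the expectation is over $k$ with law $w_{n,k}$.

**Upper bound in part 1.** For $T\subseteq[d]$, let $o_T=1-\mathrm{TV}(p_T,\pi_T)$. This equals one when $|T|\le1$. Marginalization commutes with $Q$, so $\delta(p_T)\le\eta$.

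Coupling the two factors independently gives
$$\mathrm{TV}(p_{T\cap S}\otimes p_{T\setminus S},\pi_T)\le1-o_{T\cap S}\,o_{T\setminus S}.$$
By the triangle inequality and convexity,
$$o_T\ge\big(\mathbb E[o_{T\cap S}\,o_{T\setminus S}]-\eta\big)_+ .$$
The coefficient of $o_T$ on the right is $2w_{|T|,0}<1$. Comparison with (1) and induction on $|T|$ give $o_T\ge u_{|T|}$.

**Lower bound in part 1.** Let $P$ be a permutation-invariant law on partitions of $[d]$. Define $p^P$ by drawing a partition from $P$ and assigning an independent uniform value in $[0,1]$ to each block. The partition can almost surely be read from the ties, so $P\mapsto p^P$ preserves total variation.

We have $Qp^P=p^{R(P)}$, where $R(P)$ is obtained by drawing two independent partitions from $P$, restricting them to $S$ and $\bar S$, and taking the union. Let $\hat0$ be the partition into singletons and $\hat1$ the partition with one block. The map
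$$P\mapsto R(P)+\eta_P\,(e_{\hat1}-e_{\hat0}),\qquad\eta_P=\min\{\eta,\ R(P)(\hat0)\},$$
is a continuous self-map of the compact convex set of invariant laws. By Brouwer's theorem it has a fixed point $P$. For $p=p^P$ we then have $\delta(p)=\eta_P\le\eta$.

Let $z_n$ be the probability under $p$ that $n$ given coordinates are all distinct. The fixed-point equation gives
$$z_n=\mathbb E[z_kz_{n-k}]-\eta_P\qquad(n\ge2).$$
If $\eta_P=\eta$, then $z_n=u_n$ for all $n\le d$. Otherwise $z_d=P(\hat0)=0$. In both cases $z_d\le u_d$.

Given a product $\nu$, let $Z$ be the countable set of atoms of its marginals. The event that $x_i=x_j\notin Z$ for some $i\ne j$ has $\nu$-probability zero and $p$-probability $1-z_d$. Hence $D(p)\ge1-u_d$.

**Bounded densities.** Replace each coordinate of this $p$ by a uniform point in its cell of a grid of mesh $1/N$. This coordinatewise Markov kernel commutes with $Q$, so it does not increase $\delta$. The resulting laws $p^{(N)}$ have bounded densities and converge weakly to $p$.

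In computing $D(p^{(N)})$ it suffices to consider products on $[0,1]^d$, and these form a weakly compact set. Lower semicontinuity of total variation gives $\liminf_ND(p^{(N)})\ge D(p)$.

**Part 2.** We use the following comparison, which follows by induction from $2w_{n,0}<1$. If $b_0=b_1=0$ and $b_n\le\mathbb E[b_k+b_{n-k}]$ for all $n\ge2$, then $b_n\le0$ for all $n$.

Set $a_0=a_1=0$ and $a_n=2n-1$ for $n\ge2$. Let $\Delta=a_n-a_k-a_{n-k}$. Then:

- $\Delta=0$ if $k\in\{0,n\}$;
- $\Delta=3$ if $n=2$ and $k=1$;
- $\Delta=2$ if $n\ge3$ and $k\in\{1,n-1\}$;
- $\Delta=1$ otherwise.

So $\mathbb E\Delta\ge1$, with equality for Shapley masks. By (1),
$$1-u_n\le\mathbb E[(1-u_k)+(1-u_{n-k})]+\eta.$$
The comparison, applied to $1-u_n-\eta a_n$, gives $1-u_n\le\eta a_n$.

For Shapley masks, put $y_n=e^{-\eta a_n}$. Then
$$\mathbb E[y_ky_{n-k}]=y_n\,\mathbb Ee^{\eta\Delta}=y_n(1+\eta+O(\eta^2)),$$
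and $1-y_n\le2\eta n$. Therefore $|\mathbb E[y_ky_{n-k}]-\eta-y_n|\le C\eta^2n$. The errors $\varepsilon_n=|u_n-y_n|$ thus satisfy
$$\varepsilon_n\le\mathbb E[\varepsilon_k+\varepsilon_{n-k}]+C\eta^2n.$$
On the other hand, $-\ln x\ge1-x$ gives
$$n\ln n-\mathbb E[k\ln k+(n-k)\ln(n-k)]\ge\frac2n\,\mathbb E[k(n-k)]=\frac{n-1}3\ge\frac n6 .$$
The comparison yields $\varepsilon_n\le6C\eta^2n\ln n$.

**Part 3.** Use the extremal $p$ above. Since $\eta\le1/(4d)$, we have $u_n\ge1-2\eta n\ge1/2$ for $n\le d$. The upper bound in part 1 excludes $z_d=0$, so $\eta_P=\eta$ and $z_n=u_n$.

Let $s_n$ be the probability that $n$ given coordinates take exactly $n-1$ distinct values. Then $s_0=s_1=0$ and $s_2=1-u_2\ge\eta$. For $n\ge3$, neither $\hat0$ nor $\hat1$ contributes to this event, so $s_n=2\,\mathbb E[s_ku_{n-k}]$. Equivalently,
$$s_n=2\,\mathbb E[s_ku_{n-k}\mid0<k<n].$$

Put $c_1=0$, $c_2=1$, and $c_n=n/3$ for $n\ge3$. Since $w_{n,2}\ge w_{n,1}$ for $n\ge3$, we have $2\,\mathbb E[c_k\mid0<k<n]\ge n/3$. Induction gives $s_n\ge\eta c_n(1-2\eta n)$, and hence $s_d\ge\eta d/6$.

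Let $f$ indicate that the input has exactly $d-1$ distinct values, and let $\chi$ indicate that $X_S$ contains a tie. Then
$$\mathbb E[\chi f(X)]=s_d\,\mathbb Et^2\le\frac{s_d}3,\qquad\mathbb E[\chi f(Y)]=\mathbb E[s_{|S|}u_{d-|S|}]=\frac{s_d}2 .$$
By (2), $G(p)\ge s_d/6\ge\eta d/36$. ∎

### A.5 Proof of Theorem 3

Lemmas 2 and 3 prove the bound for distributions with no atypical points. Lemma 4 shows that atypical points are rare, so that they can be removed.

For a product distribution $\nu$, let $T_\rho$ be the Markov operator that keeps each coordinate with probability $\rho$ and otherwise resamples it from $\nu_i$. Thus
$$T_\rho e_x=\bigotimes_i\big(\nu_i+\rho(e_{x_i}-\nu_i)\big),\qquad T_\rho T_t=T_{\rho t}.$$
With the convention $1/0=\infty$, call $x$ **$K$-typical** for $\nu$ if
$$\sum_i\min\{K,\ 1/\nu_i(x_i)\}\le K^2 .$$

**Lemma 2.** *Let $g$ be a signed measure supported on $K$-typical points, with all one-dimensional marginals equal to zero. Then, for $0\le\rho\le1$,*
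$$\|T_\rho g\|\le\|g\|\min\{1,(4K\rho)^2\}.$$

*Proof.* Extend $T_z$ to complex $z$ by the product formula. The $i$-th factor of $T_ze_x$ has norm at most $1+2|z|$. By Cauchy–Schwarz, its norm is also at most $(1+|z|^2/\nu_i(x_i))^{1/2}$.

Let $x$ be $K$-typical. At most $K$ indices have $1/\nu_i(x_i)>K$, and we use the first bound for these. For the other indices, the terms $1/\nu_i(x_i)$ sum to at most $K^2$, and we use the second bound. For $|z|\le1/K$ this gives $\|T_ze_x\|\le e^{5/2}<16$, and so $\|T_zg\|\le16\|g\|$.

The constant and linear coefficients of the polynomial $z\mapsto T_zg$ vanish, because $g$ has zero marginals. Apply the maximum principle to $z^{-2}(T_zg)(f)$ for each $|f|\le1$. This gives $\|T_\rho g\|\le16K^2\rho^2\|g\|$ for $\rho\le1/K$. Finally, $\|T_\rho g\|\le\|g\|$ for all $\rho\in[0,1]$, since $T_\rho$ is Markov. ∎

**Lemma 3.** *If every point in the support of $Qp$ is $K$-typical for $\pi=\bigotimes_ip_i$, then $\mathrm{TV}(p,\pi)\le2592\,K\delta(p)$.*

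*Proof.* The case $\delta(p)=0$ follows from Theorem 2, so assume $\delta(p)>0$. Define $T_\rho$ using $\pi$, and put
$$h=p-\pi,\qquad g=p-Qp,\qquad\varepsilon=\|g\|=2\delta(p),\qquad\ell=4K.$$
Both $h$ and $g$ have zero marginals. The support of $p$ lies in that of $Qp$, so Lemma 2 applies to $g$.

Extend $Q$ to signed measures by its defining formula. Expanding $Q(\pi+h)$ and using $t\overset d=1-t$ gives
$$h=g+2\,\mathbb E\,T_th+Qh .$$
The operator $T_\rho$ acts coordinatewise, so $T_\rho Qh=Q(T_\rho h)$. The norm of this measure is at most $\|T_\rho h\|^2$.

Let $a(\rho)=\|T_\rho h\|$. This function is continuous, and $a(\rho)=O(\rho^2)$ as $\rho\to0$ for the fixed distribution $p$. Writing $\mathcal Lb(\rho)=b(\rho)-2\,\mathbb Eb(t\rho)$, we obtain
$$\mathcal La(\rho)\le\varepsilon\min\{1,(\ell\rho)^2\}+a(\rho)^2.\tag{3}$$

We construct a supersolution. First, $\mathcal L(\rho^2)\ge\rho^2/3$. Second, the function $\zeta(s)=s^2/(1+s)$ satisfies
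$$\zeta(s)-2\,\mathbb E\zeta(ts)=\mathbb E\,\frac{2t(1-t)s^2}{(1+s)(1+ts)}\ge\frac{s^2}{3(1+s)^2}\ge\frac{\min\{1,s^2\}}{12}.$$
Set $\beta=12\varepsilon\ell$, and suppose for now that $\beta\le1/27$. Then
$$b(\rho)=12\varepsilon\,\zeta(\ell\rho)+27\beta^2\rho^2$$
satisfies, on $[0,1]$,
$$b(\rho)\le2\beta\rho,\qquad\mathcal Lb(\rho)\ge\varepsilon\min\{1,(\ell\rho)^2\}+9\beta^2\rho^2.\tag{4}$$

Suppose $a(\rho)\le3\beta\rho$ on an interval $[0,R]$. By (3) and (4), $\mathcal L(a-b)\le0$ there. The finite number
$$\sigma=\sup_{0<\rho\le R}\frac{(a(\rho)-b(\rho))_+}{\rho^2}$$
then satisfies $\sigma\le2\,\mathbb Et^2\,\sigma\le\frac23\sigma$, so $\sigma=0$. Hence the stronger bound $a(\rho)\le2\beta\rho$ holds on $[0,R]$.

The supposition holds for small $R$, and continuity therefore extends it to $R=1$. So $\|h\|=a(1)\le2\beta$.

If instead $\beta>1/27$, then $\|h\|\le2<54\beta$. In both cases $\mathrm{TV}(p,\pi)\le27\beta=2592\,K\delta(p)$. ∎

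If all $p_i(a)\ge\alpha$, every point is $\sqrt{d/\alpha}$-typical. This proves the second assertion of Theorem 3.

**Lemma 4.** *Let $W(x)=\sum_iW_i(x_i)$ with $0\le W_i\le b$. If $M>0$ and $p(W\le M)\ge1/2$, then*
$$p(W>16M)\le12\,\delta(p)+\frac{16b}M\,p(W>M).$$

*Proof.* Rescale so that $M=1$. Define a concave function $\psi:[0,\infty)\to[0,3]$ by $\psi(0)=0$ and
$$\psi'(v)=\begin{cases}1,&0\le v\le2,\\2-v/2,&2\le v\le4,\\0,&v\ge4.\end{cases}$$
For $v\ge0$ and $\mu>0$, we claim that
$$\psi(v)\ge\psi(\mu)+\psi'(\mu)(v-\mu)-\frac{2(v-\mu)^2}\mu.\tag{5}$$
If $\mu\le8$, this follows from $\psi''\ge-1/2$. If $\mu>8$ and $v\ge4$, then $\psi(v)=\psi(\mu)$ and $\psi'(\mu)=0$. If $\mu>8$ and $v<4$, the subtracted term exceeds $4$.

Condition on $(X,X',t)$. Then $W(Y)$ is a sum of independent variables in $[0,b]$. Its mean is $\mu=tW(X)+(1-t)W(X')$, and its variance is at most $b\mu$. By (5), the conditional mean of $\psi(W(Y))$ is at least $\psi(\mu)-2b$. This also holds trivially when $\mu=0$.

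If both $W(X)\le1$ and $W(X')\le1$, then $W(Y)\le2$, and the conditional mean equals $\psi(\mu)$. Consequently,
$$\mathbb E\psi(W(Y))\ge\mathbb E\psi(\mu)-4b\,p(W>1).\tag{6}$$

The Jensen gap $\psi(\mu)-t\psi(W(X))-(1-t)\psi(W(X'))$ is nonnegative. Consider the event that one of $W(X),W(X')$ exceeds $16$, the other is at most $1$, and $t\in[1/4,3/4]$. On this event $\mu>4$, so the Jensen gap is at least $3-\frac94-\frac14=\frac12$. The event has probability at least $p(W>16)/2$. Thus
$$\mathbb E\psi(\mu)\ge\mathbb E\psi(W(X))+\tfrac14\,p(W>16).\tag{7}$$

Combine (6) and (7) with $\mathbb E\psi(W(Y))-\mathbb E\psi(W(X))\le3\delta(p)$. ∎

**Final proof of Theorem 3.** Put
$$\Lambda=32\cdot16^{2j},\qquad\kappa=24\,\delta(p)+m^{-j}.$$
If $\kappa>1/4$ the theorem is trivial, so assume $\kappa\le1/4$. For $E\subseteq\Omega$, define
$$W^E(x)=\sum_i\min\Big\{\sqrt m,\ \frac1{p(E\cap\{z:z_i=x_i\})}\Big\},\qquad E^+=\{x:W^E(x)\le\Lambda m\}.$$
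Summing separately over the values of each feature gives
$$\sum_{x\in E}p(x)W^E(x)\le m.$$

Suppose $p(E)\ge3/4$. By Markov's inequality, $p(W^E>32m)\le\frac14+\frac1{32}<\frac12$. Apply Lemma 4 with $b=\sqrt m$ at the levels $M=32\cdot16^km$, for $k=0,\dots,2j-1$. At each level $16b/M\le1/(2\sqrt m)$, so
$$p(W^E>\Lambda m)\le24\,\delta(p)+m^{-j}=\kappa.$$
Thus $p(E)\ge3/4$ implies $p(E^+)\ge1-\kappa\ge3/4$.

The map $E\mapsto E^+$ preserves inclusion. Its iterates starting from $\Omega$ therefore decrease, and since $\Omega$ is finite they reach a set with
$$E=E^+,\qquad p(E)\ge1-\kappa.$$

Let $p'=p(\cdot\mid E)$, and let $\nu$ be the product of its marginals. We have $\mathrm{TV}(p,p')\le\kappa$. Since $Q$ is 2-Lipschitz, $\delta(p')\le\delta(p)+3\kappa$.

Because $\nu_i(a)\ge p(E\cap\{z:z_i=a\})$, every $x\in E$ satisfies
$$\sum_i\min\{\sqrt m,\ 1/\nu_i(x_i)\}\le\Lambda m.$$
Every hybrid of two points of $E$ satisfies the same bound with $2\Lambda m$ on the right. With $K=2\Lambda\sqrt m$, every $x$ in the support of $Qp'$ therefore has
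$$\sum_i\min\{K,\ 1/\nu_i(x_i)\}\le2\Lambda\cdot2\Lambda m=K^2.$$
Applying Lemma 3 to $p'$ gives
$$D(p)\le\kappa+2592\,K\,(\delta(p)+3\kappa)\le C_j\sqrt m\,(\delta(p)+m^{-j}).\qquad∎$$

### A.6 Proof of Corollary 1 and the Bound in Sec. 5.3

For Corollary 1, recall that $G\le6D$. The upper bounds are Theorem 2(2) and Theorem 3 with $m=2d$. The lower bounds are Theorem 2(3), applied at $\min\{\eta,1/(4d)\}$, and Theorem 1(1) and 1(3), applied at $\gamma=\min\{\eta,d^{-1/2}\}$. ∎

For Sec. 5.3, we use Theorem 1 and Lemma 2 of Harrow and Montanaro (2013). Let $\Psi$ be a unit vector in a finite-dimensional tensor product of $d$ factors, with reduced density matrices $\varrho_S$. If its largest squared overlap with a unit product vector is $1-\epsilon$, they prove
$$2^{-d}\sum_S\operatorname{tr}\varrho_S^2\le1-\tfrac{11}{512}\,\epsilon .$$

Take $\Psi=\sqrt p$. The quantity $\operatorname{tr}\varrho_S^2$ is at least the fourth power of the largest singular value of $\Psi$ across $(S,\bar S)$. Hence
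$$\operatorname{tr}\varrho_S^2\ge\big\langle\sqrt p,\sqrt{p_S\otimes p_{\bar S}}\big\rangle^4\ge1-4\,\mathrm{TV}(p,p_S\otimes p_{\bar S}).$$
It follows that $\epsilon\le\frac{2048}{11}\delta_{\rm mask}$. The squared moduli of an optimal product vector form a product distribution within $\sqrt\epsilon$ of $p$ in total variation. Therefore $D(p)\le14\sqrt{\delta_{\rm mask}}$. ∎
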